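# Detecting a Translation Without a Dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel independence test can tell from a handful of paragraphs that a French text translates an English one, although it is given no dictionary. We ask how many paragraphs this requires, and whether kernel tests make the best use of them. In a word-by-word model of translation, where each word has its own fidelity, we determine the optimal sample size up to absolute constants for every instance. For a large vocabulary of equally frequent words, it is the inverse square of the *sub-Gaussian norm* of the fidelities. Tests that see only the Gram matrices need the inverse square of their *root mean square*, and the Hilbert-Schmidt independence criterion (HSIC) attains this. The gap can be exponential, and it is closed by placing the kernel on words rather than on paragraphs. Our method also gives a finite-sample detection criterion for the classical broken sample problem.

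## 1 Introduction

In the paper that introduced the HSIC test, Gretton et al. [11] detect the dependence between English paragraphs and their French translations from just ten pairs. They report similar results for extracts of two, five and ten lines. Related experiments appear in [4, 16]. The test in [11] compares English only with English, and French only with French, so it has no idea which word translates which. To our knowledge, nobody has asked what can be achieved under this handicap, or whether HSIC achieves it. The minimax theory of HSIC over smooth densities [1] does not address the question.

The nearest theory appears when the data are transposed. Each word has a *profile*, which records the paragraphs where it occurs. Without a dictionary, we hold two lists of profiles whose pairing has been lost. This is a *broken sample* [2, 7], recently studied as the detection of correlated databases [8, 15, 17]. The strongest results we know are those of Jiao, Wu and Xu [14]. They find the asymptotic detection threshold for identically distributed pairs, including Gaussian and Bernoulli profiles with a common correlation. Partially correlated Gaussian databases are considered in [8]. Words, however, are far from identically distributed: a name survives translation almost always, and a preposition only sometimes. We shall see that this variation decides whether HSIC is efficient.

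We give three results. First, we find the optimal number of paragraphs, up to absolute constants, for arbitrary fidelities, frequencies and vocabulary sizes. The formula is non-asymptotic, and also covers partial or full knowledge of the dictionary. Second, we find the corresponding number for tests that use only Gram matrices, when the words are equally frequent and the vocabulary is polynomially large. HSIC is optimal among these tests, but all of them can be exponentially worse than the best test. Third, we determine when a broken sample is indistinguishable from independent data, for any joint density, which may vary with the sample size.

Section 2 sets out the model and the two main theorems. We construct the optimal test in Section 3, and prove the lower bounds in Section 4. Section 5 contains examples and the result on broken samples.

## 2 Definitions and main results

We represent a paragraph by the set of words it contains. The vocabulary is divided into finitely many known classes. Class $b$ has $V_b$ English and $V_b$ French words, each of which occurs in a paragraph with probability $p_b\in(0,1/2]$. A dictionary pairs the words within each class, and each *entry* $w$ of the dictionary has a *fidelity* $\rho_w\in[0,1]$. We assume the fidelities are not all zero.

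A pair of paragraphs $(x,y)$ is drawn independently across entries. The English word of entry $w$ is present with probability $p_b$. With probability $\rho_w$ the French indicator copies the English one, and otherwise it is drawn afresh. Thus $\rho_w$ is their correlation.

Within a class, each language lists its words in an unknown order. We write $\pi$ for these orderings, and $\mathbf P_\pi$ for the resulting law of $(x,y)$. The product of its marginals, $\mathbf P_0$, does not depend on $\pi$. Classes can represent frequency bands, and a class of size one is a word whose translation is known.

**Problem 1** *Find the least $m=m^*$ for which some test, given $m$ i.i.d. pairs of paragraphs, has Type I error at most $0.05$ under every product law $\mathbf P_x\mathbf P_y$, and Type II error at most $0.05$ under every $\mathbf P_\pi$.*

For integers $r\ge1$, define

$$\mu_{b,r}=\frac1{V_b}\sum_{w\in b}\rho_w^r,\qquad a_{b,r}=\min\{\mu_{b,r},\,V_bp_b^r\},\qquad I_r=\sum_b a_{b,r}\,\mu_{b,r},$$

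and let

$$M=\min_{r\ge1}\; r\,I_r^{-1/r}.\tag{1}$$

Throughout, $C$ denotes an absolute constant that may change from line to line, and $\asymp$ denotes equality up to absolute constants.

**Theorem 1** *For all class sizes, frequencies and fidelities,*
$$M/40\;\le\; m^*\;\le\; C(1+M).$$
*The upper bound is attained by a polynomial-time test. When there is one class, this test needs no knowledge of the fidelities.*

Suppose now that there is one class, and drop the index $b$. Write $\|\rho\|_r=\mu_r^{1/r}$, and let $\|\rho\|_\psi=\max_r\|\rho\|_r/\sqrt r$ be the sub-Gaussian norm of the fidelity of a random word. Since $p\|\rho\|_r^2\le I_r^{1/r}\le\|\rho\|_r^2$, we have

$$\|\rho\|_\psi^{-2}\;\le\; M\;\le\; p^{-1}\|\rho\|_\psi^{-2}.\tag{2}$$

Equality holds on the left once $V\ge p^{-r}$, where $r$ attains $\|\rho\|_\psi$.

Let $X$ and $Y$ be the $m\times V$ data matrices. Call a kernel on paragraphs *blind* if it is unchanged when the words are renamed. Examples are the bag-of-words kernel, its normalised version, and Gaussian kernels on the indicator vectors. A blind kernel is a function of $|x|$, $|x'|$ and $|x\cap x'|$. The Gram matrices of all blind kernels are therefore determined by

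$$\mathbf K=XX^\top,\qquad \mathbf L=YY^\top .$$

A *Gram test* is any test that depends only on $(\mathbf K,\mathbf L)$. This includes the permutation and Gamma tests of [11] for all blind kernels, even with the median bandwidth. Let $m^*_{\rm Gram}$ be the answer to Problem 1 for Gram tests.

**Theorem 2** *Suppose there is one class, and $V\ge\big(C/(p\mu_2^4)\big)^8$. Then*
$$\tfrac18\,\|\rho\|_2^{-2}\;\le\; m^*_{\rm Gram}\;\le\; C\,\|\rho\|_2^{-2}.$$
*The upper bound is attained by an unbiased estimate of HSIC with bag-of-words kernels.*

For large vocabularies, the price of using a Gram test is thus $\|\rho\|_\psi^2/\|\rho\|_2^2$, up to constants.

## 3 Test description

Given $n$ pairs of paragraphs, let $X_u$ and $Y_v$ be the profiles of English word $u$ and French word $v$, that is, columns of the data matrices. For words in class $b$, put $\xi_{iu}=(X_{iu}-p_b)/\sqrt{p_b(1-p_b)}$, and define $\eta_{iv}$ from $Y$ in the same way. We compare profiles by the ANOVA kernel of order $r$,

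$$\kappa_r(X_u,Y_v)=\sum_{|S|=r}\ \prod_{i\in S}\xi_{iu}\eta_{iv},$$

where $S$ ranges over subsets of the paragraphs. Our statistics are

$$T_r=\binom nr^{-1}\sum_b\frac{a_{b,r}}{V_b}\sum_{u,v\in b}\kappa_r(X_u,Y_v),\qquad W_b=\max_{u,v\in b}\kappa_1(X_u,Y_v).\tag{3}$$

They do not depend on the ordering of the words. The usual recursion for elementary symmetric polynomials computes all of them in time $O(n^2\sum_bV_b^2)$.

With one class, $T_1$ correlates paragraph lengths, as in sentence alignment [10], and $W$ searches for matching profiles, as in [9]. The statistic $T_2$ is proportional to $\sum_{i\ne j}\tilde k_{ij}\tilde l_{ij}$, where $\tilde k$ and $\tilde l$ are the bag-of-words kernels centred at their known means. Up to scale, it is an unbiased estimate of HSIC. Statistics of the form (3) were used for covariance testing by He et al. [13]. We add the weights and the proof of optimality.

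**Mean and variance** We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for norms of functions under $\mathbf P_0$, and $\mathbf E_w$ and $\mathrm{var}_w$ for moments under the joint law of the two profiles of entry $w$. A function of two profiles is *centred* if integrating out either argument against its marginal gives zero.

**Lemma 3** *Let $g$ be centred, and let $T=V^{-1}\sum_{u,v}g(X_u,Y_v)$, the sum being over one class. Under $\mathbf P_0$, $T$ has mean zero and variance $\|g\|_2^2$. Under $\mathbf P_\pi$,*
$$\mathbf E T=\frac1V\sum_w\mathbf E_wg,\qquad \mathrm{var}(T)\le2\|g\|_2^2+\frac1{V^2}\sum_w\mathrm{var}_w(g).$$

**Proof** Under $\mathbf P_0$, the $V^2$ terms are orthogonal. Under $\mathbf P_\pi$, index the words by their entries, so that the pairs $z_w=(X_w,Y_w)$ are independent. For $u<v$, the term $g(X_u,Y_v)+g(X_v,Y_u)$ has mean zero given $z_u$, and also given $z_v$. These terms and the diagonal terms $g(z_w)$ are therefore pairwise uncorrelated. Each of the $V(V-1)/2$ off-diagonal terms has variance at most $4\|g\|_2^2$. ∎

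Fix $r\le n$, and put $t=n/r$. Since $a_{b,r}^2\le a_{b,r}\mu_{b,r}$ and $\binom nr\ge t^r$, the null variance $\sigma_r^2$ of $T_r$ satisfies

$$\sigma_r^2\le I_rt^{-r}.\tag{4}$$

For an entry of fidelity $\rho$, the products $\xi_i\eta_i$ are i.i.d. with mean $\rho$. Their variance $\nu$ is at most $1+\rho/p$, because $\xi_i^2\le1/p$. Hence $\mathbf ET_r=I_r$ under $\mathbf P_\pi$. Expanding each product about its mean, and using $\binom rj/\binom nj\le t^{-j}$, gives

$$\binom nr^{-2}\mathbf E_w\kappa_r^2=\sum_{j=0}^r\frac{\binom rj^2}{\binom nj}\nu^j\rho^{2(r-j)}\le\Big(\rho^2+\frac\nu t\Big)^r\le3^{r-1}\Big(\rho^{2r}+\frac1{t^{r}}+\frac{\rho^r}{(pt)^r}\Big).$$

Define $\theta=\max_b\max_{w\in b}a_{b,r}\rho_w^r/V_b$. Multiply the three terms in the last bracket by $a_{b,r}^2/V_b^2$, and sum over all entries. The sums are at most $\theta I_r$, $I_rt^{-r}$ and $I_rt^{-r}$, where the last bound uses $a_{b,r}\le V_bp_b^r$. The classes are independent, so Lemma 3 yields

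$$\frac{\mathrm{var}(T_r)}{I_r^2}\le3^r\Big(\frac2{t^rI_r}+\frac\theta{I_r}\Big)\quad\text{under }\mathbf P_\pi.\tag{5}$$

The term $\theta/I_r$ is large only when one word carries much of the signal. In that case $W_b$ finds the word.

**Proof of the upper bound in Theorem 1** Let $A=5000$, and let $n\ge A^3M$ be an integer. We first choose $r\le n$ attaining (1). The sequence $I_r$ is nonincreasing, so if $I_1\ge1$ we may take $r=1$. Otherwise any minimiser satisfies $r\le M\le n$. In both cases,

$$t^rI_r=(n/M)^r\ge A^{3r}.\tag{6}$$

Let $b$ be a class attaining $\theta$. Raise an *alarm* if $T_j\ge A^j\sigma_j$ for some $j\le n$, or if the $p$-value of $W_b$ under $\mathbf P_0$ is at most $8/A$. By Chebyshev's inequality, an alarm has probability at most $\sum_jA^{-2j}+8/A\le9/A$ under $\mathbf P_0$. We claim that it has probability at least $1-36/A$ under every $\mathbf P_\pi$.

*Case 1: $\theta\le A^{-r}I_r$.* By (5) and (6), $\mathrm{var}(T_r)\le9I_r^2/A$. Thus $T_r\ge I_r/2$ with probability at least $1-36/A$. By (4) and (6), the threshold $A^r\sigma_r$ is at most $A^{-r/2}I_r\le I_r/2$.

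*Case 2: $\theta>A^{-r}I_r$.* Let $V,p,\rho$ belong to the entry attaining $\theta$. The bounds $a_{b,r}\le Vp^r$ and $a_{b,r}\le\sqrt{I_r}$, together with (6), give respectively

$$tp\rho\ge A^2,\qquad t\rho^2\ge AV^{2/r}.\tag{7}$$

For this entry, $\kappa_1$ has mean $n\rho$ and variance at most $n(1+\rho/p)$. Hence $W_b\ge n\rho/2$ with probability at least $1-8/A$.

Under $\mathbf P_0$, $\kappa_1$ is a sum of $n$ independent variables of mean zero and variance one, each at most $1/p$. Bennett's inequality [3, Theorem 2.9] bounds $\mathbf P_0(\kappa_1\ge n\rho/2)$ by $\exp(-np^2h(\rho/2p))$, where $h(z)=(1+z)\log(1+z)-z\ge\frac z2\log(1+z)$. Therefore

$$\mathbf P_0(W_b\ge n\rho/2)\le V^2\Big(1+\frac\rho{2p}\Big)^{-rtp\rho/4}\le V^2\Big(1+\frac{t\rho^2}8\Big)^{-r}\le\frac8A,$$

by Bernoulli's inequality and (7). This proves the claim.

It remains to control the level under *every* product law. Take 20 batches of $n$ pairs. For $j=1,\dots,20$, run the procedure on English batch 1 and French batch $j$. Reject if there is an alarm for $j=1$ and for no other $j$.

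Under a product law the 20 outcomes are exchangeable, so the Type I error is at most $1/20$. Under $\mathbf P_\pi$, the data for each $j\ge2$ are a sample from $\mathbf P_0$. The Type II error is thus at most $(36+19\cdot9)/A<0.05$. Finally, with one class the weights cancel from $T_j/\sigma_j$, and there is no class to choose, so the fidelities are not used. ∎

**Proof of the upper bound in Theorem 2** The assumption on $V$ gives $Vp^2\ge1$ and $V\mu_2\ge A^2$. For $r=2$, it follows that $I_2=\mu_2^2$ and $\theta\le\mu_2/V\le A^{-2}I_2$. When $n\ge2A^3/\mu_2$ we have $t^2I_2\ge A^6$, so Case 1 applies to an alarm based on $T_2$ alone. The resulting test is a Gram test. ∎

## 4 Lower bounds

**Arbitrary tests** Let $\bar{\mathbf P}$ be the law of the sample when $\pi$ is uniformly random, and let $\mathrm{TV}$ denote total variation distance. Second moment bounds for broken samples appear in [2, 8, 14, 17], and Maclaurin-type inequalities were applied to permutation mixtures in [12]. The following version lets each entry have its own law, and allows part of that law to be measured in $L^1$.

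**Lemma 4** *Let the profiles of entry $w$ have density $f_w=1+g_w+h_w$ with respect to the product of their marginals, where $g_w$ is centred. Put*
$$\gamma_b=\frac1{V_b}\sum_{w\in b}\|g_w\|_2,\qquad\gamma=\sum_b\gamma_b^2,\qquad\delta=\sum_w\|h_w\|_1 .$$
*If $\gamma<1$, then $2\,\mathrm{TV}(\bar{\mathbf P},\mathbf P_0)\le e^\delta-1+\sqrt{\gamma/(1-\gamma)}$.*

**Proof** Let $\sigma(w)$ and $\tau(w)$ be the positions of entry $w$ in the two lists. The likelihood ratio is $\Lambda=\mathbf E_{\sigma,\tau}\prod_wf_w(X_{\sigma(w)},Y_{\tau(w)})$. Define $\Lambda'$ by replacing each $f_w$ with $f_w-h_w=1+g_w$, which need not be positive. For fixed $\sigma,\tau$, the factors are independent under $\mathbf P_0$. Hence

$$\|\Lambda-\Lambda'\|_1\le\prod_w(1+\|h_w\|_1)-1\le e^\delta-1 .$$

Next, $\Lambda'=\prod_b\Lambda_b'$, where the factors are independent with mean one. Fix a class of size $V$, and expand $\Lambda_b'=\sum_{F,G}\Lambda_{F,G}$. Here $F$ and $G$ are sets of English and French positions of equal size $j$, and

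$$\Lambda_{F,G}=\sum_{|J|=j}\mathbf E_{\sigma,\tau}\Big[1\{\sigma J=F,\ \tau J=G\}\prod_{w\in J}g_w(X_{\sigma(w)},Y_{\tau(w)})\Big].$$

This term depends only on the profiles in $F$ and $G$, and integrates to zero in each of them. Distinct terms are therefore orthogonal. The triangle inequality and Maclaurin's inequality give

$$\|\Lambda_{F,G}\|_2\le\binom Vj^{-2}\sum_{|J|=j}\prod_{w\in J}\|g_w\|_2\le\binom Vj^{-1}\gamma_b^j .$$

There are $\binom Vj^2$ terms of size $j$, so $\|\Lambda_b'\|_2^2\le(1-\gamma_b^2)^{-1}$. Multiplying over the classes, we obtain $\|\Lambda'-1\|_2^2\le\gamma/(1-\gamma)$. ∎

**Proof of the lower bound in Theorem 1** With $m$ paragraphs,

$$f_w=\prod_{i=1}^m(1+\rho_w\xi_i\eta_i)=1+\sum_{r=1}^m\rho_w^r\kappa_r .$$

Each $\kappa_r$ is centred, and $\|\kappa_r\|_2^2=\binom mr$. Since $\mathbf E|\xi_i|\le2\sqrt{p_b}$, we also have $\|\kappa_r\|_1\le\binom mr(4p_b)^r$.

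In class $b$, assign the term of order $r$ to $g_w$ if $\mu_{b,r}\le V_bp_b^r$, and to $h_w$ otherwise. Applying Cauchy–Schwarz with weights $2^{-r}$ to each $\gamma_b$, we find

$$\gamma\le\sum_{r\ge1}2^r\binom mrI_r,\qquad\delta\le\sum_{r\ge1}4^r\binom mrI_r .$$

By (1), $\binom mrI_r\le(em/r)^r(r/M)^r=(em/M)^r$. If $m\le M/40$, then $\gamma\le0.16$ and $\delta\le0.38$, and Lemma 4 gives $\mathrm{TV}<1/2$. A solution of Problem 1 requires $\mathrm{TV}\ge0.9$. ∎

**Gram tests** We must exclude every function of $(\mathbf K,\mathbf L)$, including those that exploit the arithmetic of their integer entries. We therefore compare the pair with a rounded Gaussian in total variation. Approximations of a single Gram matrix are studied in [5, 6]. We follow the familiar route of combining a smooth central limit theorem with a bound on unit shifts (see [18]).

**Lemma 5** *Let $X'\in\{0,1\}^{(m-1)\times N}$ and $x\in\{0,1\}^N$ have independent Bernoulli$(p)$ entries, and put $Z=(|x|,X'x)$. For every coordinate vector $\mathbf e$,*
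$$\mathrm{TV}\big((X',Z),(X',Z+\mathbf e)\big)\le Cm^2/(p\sqrt N).$$

**Proof** We first prove the bound $Cm/(p\sqrt N)$ when $\mathbf e=\mathbf e_j$ shifts $(X'x)_j$. We may assume $p^2N\ge Cm^2$.

Group the columns in pairs, and call a pair active if $x$ has exactly one 1 in it. This has probability $q=2p(1-p)\in[p,1/2]$. Except with probability $C/(pN)$, the number $n$ of active pairs is at least $pN/6$. Fix such an $n$.

Condition on which pairs are active, on everything outside them, and on the sum of the two columns of $X'$ in each active pair. Then $|x|$ is fixed, and $X'x$ equals a constant plus $\frac12Ds$. Here $s\in\{\pm1\}^n$ is uniform, and $D$ holds the differences of the paired columns. Row $i$ of $D$ has a fixed support, of size $n_i$, on which its entries are independent uniform signs.

The marginal law $R$ of $Ds$ has independent coordinates, each a sum of $n_i$ signs. Shifting $R$ by $2\mathbf e_j$ moves it by at most $C/\sqrt{n_j+1}$ in total variation. The distance we seek is thus at most $\mathbf E\big[\sqrt{\chi^2}+C/\sqrt{n_j+1}\big]$, where $\chi^2$ is the chi-square divergence of $(D,Ds)$ from the product of its marginals. Since $n_j\sim\mathrm{Bin}(n,q)$, the second term has mean at most $C/\sqrt{qn}$.

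To compute $\chi^2$, take an independent copy $s'$ of $s$. Then

$$1+\chi^2=\mathbf E_{s,s'}\prod_{i=1}^{m-1}\sum_z\frac{\mathbf P_D\big((Ds)_i=(Ds')_i=z\big)}{R_i(z)} .$$

Suppose $s$ and $s'$ differ at $d$ points in the support of row $i$. The $i$th factor vanishes for odd $d$. For even $d$ it equals

$$\binom d{d/2}\sum_k\binom{n_i-d}k\Big/\binom{n_i}{k+d/2}=\frac{n_i+1}{d+1},$$

by the identity $\binom{n_i}{k}^{-1}=(n_i+1)\int_0^1z^k(1-z)^{n_i-k}dz$ and the binomial theorem.

Now average over the supports, which are independent. If $s$ and $s'$ differ at $\Delta$ points in all, then $d\sim\mathrm{Bin}(\Delta,q)$ and $n_i-d\sim\mathrm{Bin}(n-\Delta,q)$ are independent. Each factor therefore has mean

$$\phi=\mathbf P(\mathrm{Bin}(\Delta,q)\text{ even})+\frac{n-\Delta}{\Delta+1}\mathbf P(\mathrm{Bin}(\Delta+1,q)\text{ odd})\le\frac{n+1}{2(\Delta+1)}\big(1+e^{-2q\Delta}\big).$$

Put $\zeta=(2\Delta-n)/(n+1)$, which is sub-Gaussian with variance parameter $1/n$. When $\Delta\ge n/4$, we have $\zeta\ge-1/2$ and $\phi\le\exp(-\zeta+\zeta^2+2/(qn))$. The event $\Delta<n/4$ has probability at most $e^{-n/8}$, and on it $\phi\le n+1$. By Cauchy–Schwarz,

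$$1+\mathbf E\chi^2=\mathbf E\phi^{m-1}\le e^{m^2/n+2m/(qn)}\Big(1-\frac{4m}n\Big)^{-1/4}+(n+1)^me^{-n/8}\le1+\frac{Cm^2}{qn}.$$

As $qn\ge p^2N/6$, this proves the bound for $\mathbf e_j$.

To shift $|x|$, split the columns into two halves. The distance between a binomial law and its unit shift is its largest atom. Two copies of the first half of $x$ can thus be coupled so that, except with probability $C/\sqrt{pN}$, one is obtained from the other by adding a single 1. This raises $|x|$ by one, and adds a column of $X'$ to $X'x$. Conditionally on the first half, that column consists of at most $m-1$ unit shifts. We remove them by applying the previous bound to the second half. ∎

**Proof of the lower bound in Theorem 2** Let $1\le m\le1/(8\mu_2)$, so that $\mu_1^2\le\mu_2\le1/8$. Let $U\in\mathbb Z^{m(m+1)}$ list the entries of $\mathbf K$ and $\mathbf L$ on and above the diagonal. The first two steps below hold under both $\mathbf P_\pi$ and $\mathbf P_0$.

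*Unit shifts.* The law of an entry is symmetric in the two languages, so we may regard English as copied from French. Let $F$ be the set of words drawn afresh in English paragraph $i$. Then $|F|\ge V/4$, except with probability $C/V$.

Condition on $F$, on $Y$, and on all of $X$ except the part of row $i$ in $F$. The remaining randomness in $U$ is the vector $Z$ of Lemma 5, placed in row $i$ of $\mathbf K$. Here $X'$ consists of the other rows restricted to $F$, and given $F$ alone its entries are independent Bernoulli$(p)$. The same argument applies to $\mathbf L$. Hence $\mathrm{TV}(U,U+\mathbf e)\le Cm^2/(p\sqrt V)$ for every coordinate vector $\mathbf e$.

Let $N_0$ be an independent standard Gaussian vector, let $\lambda\ge1$, and let $[\cdot]$ denote rounding. Since $[U+\lambda N_0]=U+[\lambda N_0]$, the triangle inequality gives

$$\mathrm{TV}(U,[U+\lambda N_0])\le Cm^4\lambda/(p\sqrt V).$$

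*Gaussian approximation.* The vector $U$ is a sum of $V$ independent vectors of norm at most $2m$. Let $G$ be Gaussian with the same mean and covariance. For any Borel set $E$, the function $u\mapsto\mathbf P(u+\lambda N_0\in E)$ has third derivative at most $C/\lambda^3$ in every unit direction. Replacing the summands by Gaussians one at a time, and using Taylor's theorem, gives

$$\mathrm{TV}(U+\lambda N_0,\,G+\lambda N_0)\le CVm^3/\lambda^3 .$$

With $\lambda=V^{3/8}$, we conclude that $\mathrm{TV}(U,[G+\lambda N_0])\le Cm^4/(pV^{1/8})$.

*Comparing the Gaussians.* The vector $U$ is a fixed affine function of

$$\Phi_S=V^{-1/2}\sum_u\prod_{i\in S}\xi_{iu},\qquad\Psi_S=V^{-1/2}\sum_v\prod_{i\in S}\eta_{iv},\qquad|S|\in\{1,2\}.$$

These variables have mean zero and variance one. They are uncorrelated, except that $\mathbf E\Phi_S\Psi_S=\mu_{|S|}$ under $\mathbf P_\pi$. The Kullback–Leibler divergence between the two Gaussians is therefore at most

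$$-\frac m2\log(1-\mu_1^2)-\frac12\binom m2\log(1-\mu_2^2)\le m\mu_2+\frac{m^2\mu_2^2}2\le\frac{17}{128}.$$

By Pinsker's inequality, the two laws of $U$ are within $0.26+Cm^4/(pV^{1/8})$ in total variation. The assumption on $V$ makes this less than $1/2$. ∎

We have not optimised the exponent in that assumption. For HSIC itself, the same obstacle can be seen at every vocabulary size. Let $C_{xx}$ and $C_{yy}$ be the covariance operators of the two kernels, as in [11].

**Proposition 6** *With one class of any size, all blind kernels satisfy*
$$\mathrm{HSIC}\le\|\rho\|_2^2\,\|C_{xx}\|_{\rm HS}\|C_{yy}\|_{\rm HS}.$$
*Equality holds for the bag-of-words kernels.*

**Proof** In terms of the centred kernels, $\mathrm{HSIC}=\mathbf E\,\tilde k(x,x')\tilde l(y,y')$ and $\|C_{xx}\|^2_{\rm HS}=\mathbf E\,\tilde k^2$. Index words by their entries. Expand $\tilde k=\sum k_{J,J'}\xi_J\xi'_{J'}$, where $J,J'$ are nonempty sets of words and the products $\xi_J=\prod_{w\in J}\xi_w$ are orthonormal. Expand $\tilde l$ likewise. With $\rho_J=\prod_{w\in J}\rho_w$, we have $\mathrm{HSIC}=\sum k_{J,J'}l_{J,J'}\rho_J\rho_{J'}$.

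The coefficients are constant on orbits under renaming. For $u\in J$ and $v\in J'$, we have $\rho_J\rho_{J'}\le(\rho_u^2+\rho_v^2)/2$, so the average of $\rho_J\rho_{J'}$ over an orbit lies in $[0,\mu_2]$. Cauchy–Schwarz gives the inequality. The bag-of-words kernel involves only the orbit $J=J'=\{w\}$, where the average is $\mu_2$. ∎

By [11, Theorem 4], the null standard deviation of the HSIC statistic has leading term $\sqrt2\,\|C_{xx}\|_{\rm HS}\|C_{yy}\|_{\rm HS}/m$. No choice of blind kernels lifts the population HSIC above this term until $m$ is of order $\|\rho\|_2^{-2}$.

## 5 Examples

**The value of a dictionary** If every class has size one, then $I_r\le I_1^r$, and

$$M=\Big(\sum_w\min\{\rho_w^2,\,p_w\rho_w\}\Big)^{-1}.$$

Evidence accumulates across words, so a bounded number of sufficiently long paragraphs is enough. With one class, (2) shows that $M\ge\|\rho\|_\psi^{-2}$ however long the paragraphs are. Without a dictionary, length cannot replace the number of paragraphs. This is consistent with the insensitivity to extract length reported in [11].

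**Evenly spread fidelity** Suppose there is one class, all fidelities equal $\rho$, and $Vp\ge1$. Then $M=\rho^{-2}$, which is the scaling known for correlated databases [8, 14]. By Theorem 2, HSIC is optimal up to a constant for large vocabularies.

**A few faithful words** Let $p=1/2$. Suppose a fraction $\varepsilon$ of the words have fidelity one, and the others have fidelity zero. Then $\|\rho\|_r^2=\varepsilon^{2/r}$, and for $V\ge C\varepsilon^{-32}$,

$$m^*\asymp\log(e/\varepsilon),\qquad m^*_{\rm Gram}\asymp1/\varepsilon .$$

The first relation holds for every $V$. The useful evidence lies in words shared by about $\log(1/\varepsilon)$ paragraphs at once, whereas a Gram matrix counts only words shared by two.

**Broken samples** Lemmas 3 and 4 use only independence across entries and equality of marginals within a class. They therefore apply on any measurable spaces. Let $n$ i.i.d. pairs have density $f$ with respect to the product of their marginals. We observe the first and second coordinates as two unordered lists. Let $\mathrm{TV}_n$ be the total variation distance between this observation and two independent lists, and put

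$$D_n=\mathbf E_0\min\big\{(f-1)^2,\ n|f-1|\big\}.$$

**Theorem 7** *For every $f$ and $n$,*
$$\frac{D_n}{D_n+30}\;\le\;\mathrm{TV}_n\;\le\;3\sqrt{D_n}.$$

**Proof** Write $D=D_n$, and let $\Pi$ centre a function in both arguments. This operator is an orthogonal projection on $L^2$, has norm at most 4 on $L^1$, and fixes $f-1$.

For the upper bound, split $f-1$ according to whether $|f-1|\le n$, and apply $\Pi$ to both parts. Lemma 4 then holds with $\gamma\le D$ and $\delta\le4D$. This gives the claim for $D\le1/4$, and otherwise it is trivial.

For the lower bound, let $\psi=\min\{f-1,n\}$ and $g=\Pi\psi$. Then $\mathbf E_fg=D$ and $\|g\|_2^2\le\|\psi\|_2^2\le D$. Moreover, $\mathbf E_f\psi^2\le(n+1)D$, and each of the two marginal means subtracted from $\psi$ has second moment at most $D$. Hence $\mathrm{var}_f(g)\le3(n+3)D\le12nD$.

The statistic $T$ of Lemma 3 thus has mean $D$ and variance at most $14D$ under the alternative. Under the null it has mean zero and variance at most $D$. Cauchy–Schwarz gives

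$$D^2=\Big(\int(T-D/2)\,d(\bar{\mathbf P}-\mathbf P_0)\Big)^2\le\big(15D+D^2/2\big)\cdot2\,\mathrm{TV}_n .\qquad∎$$

Along any sequence of densities and sample sizes, the two hypotheses therefore become indistinguishable if and only if $D_n\to0$. Both errors can be made to vanish if $D_n\to\infty$. For fixed $f$, $D_n$ increases to the chi-square information that appears in [2, 14].

## 6 Conclusion

We have determined, up to absolute constants, how many paragraphs reveal a word-by-word translation when the dictionary is unknown. For a large vocabulary of equally frequent words, HSIC matches every test that uses the Gram matrices. It matches the best test overall precisely when the sub-Gaussian norm of the fidelities is comparable to their root mean square. Otherwise, kernels of higher order on word profiles can reduce the sample size exponentially.

The constants in our upper bounds are large, and we have not tried the test on real text. The model also omits word order, topics, and words with several translations. In particular, it does not cover the spectrum kernel used in [11]. It would be interesting to know how much of the gap a kernel can recover by using word order.
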